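# Saturation of Smoothness Regularization in Honest Confidence Regions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A smoothest function in a universal honest confidence region is, with prescribed probability, no rougher than the function which generated the data. We determine what this guarantee costs in equispaced Gaussian regression with known variance. Roughness is the discretized $L_q$ norm of the $r$th derivative, and the error is measured uniformly on an interior interval. Over a Hölder ball of any order $\beta$ the minimax rate of possibly randomized procedures is $(\log n/n)^{\beta/(2\beta+1)}+n^{-\gamma}$, and we give $\gamma$ for all $r\ge1$ and $1\le q\le\infty$. The rate saturates, that is $\gamma<1/2$, precisely when $q=\infty$ or when $q<r+1/2$ and $q$ is not an even integer. In particular total variation and the supremum norm saturate whichever confidence region is used, whereas the quadratic measure does not.

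## 1. Introduction

Consider data generated under the model
$$Y(t_i)=f(t_i)+\sigma Z(t_i),\qquad t_i=i/n,\quad i=1,\dots,n,\tag{1}$$
with independent standard normal $Z(t_i)$ and known $\sigma$. Davies, Kovac and Meise (2009) start from a confidence region $\mathcal A_n$ which is valid for every $f$ and select a member $\hat f$ minimizing a measure of roughness $J$. Whenever the region covers $f$ this gives
$$J(\hat f)\le J(f).\tag{2}$$
They work with the total variation and the supremum norm of a derivative, and set the $L_2$ norm aside for numerical reasons. For $J(g)=\|g^{(2)}\|_\infty$ and $f$ with a bounded second derivative they obtain the uniform rate $(\log n/n)^{2/5}$ away from the boundary.

We ask how far such rates can be improved when $f$ is smoother, if both the region and the choice among its smoothest members are at our disposal. Let $J$ be the $L_q$ norm of the $r$th derivative. We show that, for uniform loss on an interior interval, the best rate over a Hölder ball of order $\beta$ is
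$$\Big(\frac{\log n}{n}\Big)^{\beta/(2\beta+1)}+n^{-\gamma},\tag{3}$$
with $\gamma$ as follows. The last column gives the order $s=\gamma/(1-2\gamma)$ beyond which the exponent no longer improves.

| $q$ | $\gamma$ | $s$ |
|---|---|---|
| $1\le q\le r$, not an even integer | $\dfrac{r+1}{2r+3}$ | $r+1$ |
| $r<q<r+\frac12$ | $\dfrac{q+1}{2r+3}$ | $\dfrac{q+1}{2r+1-2q}$ |
| an even integer, or $r+\frac12\le q<\infty$ | $\dfrac12$ | $\infty$ |
| $q=\infty$ | $\dfrac{r+2}{2r+5}$ | $r+2$ |

Thus the exponent $2/5$ for $\|g^{(2)}\|_\infty$ can be raised to $4/9$ and no further. For $TV(g)$, $TV(g^{(1)})$ and $TV(g^{(2)})$ the limits are $2/5$, $3/7$ and $4/9$. Each limit is already in force at a single infinitely differentiable function.

Minimizing a Sobolev norm under multiresolution constraints goes back to Nemirovski (1985); see also Davies and Meise (2008) and, for total variation, del Álamo, Li and Munk (2021). The closest work is that of Grasmair, Li and Munk (2018). For $q=2$ and periodic $f$ they show that the minimizer adapts, up to logarithms and in integral losses, to smoothness in $[1,r]\cup[r+1,2r]$. These are upper bounds for particular estimators. We know of no earlier lower bound for the cost of (2) itself.

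Wavelet shrinkage is nearly minimax and satisfies (2) for Besov norms up to a constant factor (Donoho, 1995). Regularization within a confidence region forces the factor to be one, and our lower bounds depend on this. One-sided inference about functionals such as $J$ is due to Donoho (1988). Even integers are also exceptional in the estimation of $L_q$ norms (Lepski, Nemirovski and Spokoiny, 1999), although the problem and the rates there are different.

Section 2 contains the definitions, Section 3 the lower bounds and Section 4 the procedures which attain them. The latter rest on an approximation result whose proof occupies the Appendix.

## 2. Confidence regions and smoothness

### 2.1. Measures of smoothness

Fix an integer $r\ge1$ and $q\in[1,\infty]$. With $\Delta g(t_i)=n(g(t_i)-g(t_{i-1}))$ put
$$J(g)=\Big(\frac1n\sum_{i=r+1}^n|\Delta^rg(t_i)|^q\Big)^{1/q},$$
with the maximum if $q=\infty$. Up to normalization, $q=1$ and $q=\infty$ give the functionals $TV(g^{(r-1)})$ and $\|g^{(r)}\|_\infty$ of Davies, Kovac and Meise (2009).

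Fix non-degenerate compact intervals $I$ and $I'$ with $I\subset\operatorname{int}I'$ and $I'\subset(0,1)$. The loss is $\|\hat f-f\|_I$, where $\|g\|_I=\max_{t_i\in I}|g(t_i)|$.

The Hölder ball $\mathcal H(\beta,L)$ consists of the functions whose derivatives of orders $0,\dots,k=\lceil\beta\rceil-1$ are bounded by $L$ and which satisfy $|f^{(k)}(t)-f^{(k)}(t')|\le L|t-t'|^{\beta-k}$. Positive constants $c,C$ may change from line to line. They depend only on fixed parameters such as $r,q,\beta,L,\sigma,I,I'$, and $n$ is always assumed to be large.

To pass between differences and derivatives let $Sg(t)=\sum_ig(t_i)B(nt-i)$, where $B$ is the centred cardinal B-spline of degree $r$. Then
$$\|(Sg)^{(r)}\|_{L_q(I')}\le J(g)\le\|g^{(r)}\|_{L_q[0,1]},\tag{4}$$
the second inequality for $g$ in the Sobolev space $W^{r,q}$. Indeed $(Sg)^{(r)}$ takes the values $\Delta^rg(t_i)$ on intervals of length $1/n$. These values are B-spline averages of $g^{(r)}$, so Jensen's inequality applies. As $S$ is a local average, $|Sf-f|\le Cn^{-\min(\beta,1)}$ on $I'$ for $f\in\mathcal H(\beta,L)$.

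### 2.2. Honest estimators

Write $|g|_2^2=\sum_ig(t_i)^2$ and
$$\|g\|_{MR}=\max_{j\le k}\frac{|g(t_j)+\dots+g(t_k)|}{\sqrt{k-j+1}}\le|g|_2 .$$
The region of Davies and Kovac (2001), with the default threshold of Davies, Kovac and Meise (2009), and its minimal roughness are
$$\mathcal A_n=\{g:\|Y-g\|_{MR}\le\sigma\sqrt{3\log n}\},\qquad J_n^*=\min_{g\in\mathcal A_n}J(g).$$
The coverage probability does not depend on $f$. It tends to one because $\|Z\|_{MR}/\sqrt{\log n}\to\sqrt2$ in probability (Dümbgen and Spokoiny, 2001).

We call a possibly randomized estimator *honest at level* $\alpha\in(0,1)$ if
$$\mathbb P_f\big(J(\hat f)\le J(f)\big)\ge\alpha\quad\text{for all } f:[0,1]\to\mathbb R .$$
A smoothest member of a region which covers every $f$ with probability at least $\alpha$ is honest. Conversely an honest $\hat f$ is a smoothest member of such a region, namely $\{g:J(g)\ge J(\hat f)\}$. It is therefore enough to study honest estimators.

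### 2.3. The unrestricted rate

Put $e_n=(\log n/n)^{\beta/(2\beta+1)}$. We use two classical facts (Stone, 1982; Tsybakov, 2009).

- There is an estimator $\bar f$ such that $\|\bar f-f\|_I\le Ce_n$ with probability tending to one, uniformly over $\mathcal H(\beta,L)$.
- For every $\delta>0$ there is a $c$ such that any estimator has error at least $ce_n$, with probability at least $1-\delta$, at some $f\in\mathcal H(\beta,L)$.

## 3. Lower bounds

### 3.1. Generalities

**Theorem 1.** *Suppose $\gamma<1/2$. There is an $f_0\in C^\infty[0,1]$ such that the following hold when $f$ in (1) is any fixed non-zero multiple of $f_0$.*

*(a) For every $\delta>0$ there is a $c>0$ such that, for large $n$, every estimator which is honest at level $\alpha$ satisfies*
$$\mathbb P_f\big(\|\hat f-f\|_I\ge cn^{-\gamma}\big)\ge\alpha-\delta .$$

*(b) There is a $c>0$ such that, with probability tending to one, every $g$ with $J(g)\le J_n^*$ satisfies $\|g-f\|_I\ge c(\log n/n)^\gamma$.*

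A small multiple of $f_0$ lies in $\mathcal H(\beta,L)$. Together with Section 2.3, part (a) therefore shows that (3) is a lower bound. If $\gamma=1/2$ then Section 2.3 alone does so.

By rescaling $\sigma$ we may take $f=f_0$. Let $\mu=2r+3$ if $q<\infty$ and $\mu=2r+5$ if $q=\infty$. For small $h\ge1/n$ we shall construct $f_h$ such that
$$|f_h-f_0|_2^2\le Cnh^\mu,\qquad J(g)\le J(f_h)\ \Longrightarrow\ \|g-f_0\|_I\ge ch^{\mu\gamma}-C/n.\tag{5}$$
This proves the theorem. If $nh^\mu$ is a small constant, the laws of the data under $f_0$ and $f_h$ differ by at most $\delta$ in total variation, and honesty at $f_h$ gives (a). If $nh^\mu$ is a small multiple of $\log n$, then under $f_0$ we have $f_h\in\mathcal A_n$ with probability tending to one, which gives (b).

In proving (5) let $t_0$ be the midpoint of $I$, suppose $J(g)\le J(f_h)$, and put $G=Sg$ and $e=\|g-f_0\|_I+C/n$. Then $|G-f_0|\le e$ on any fixed compact subset of $\operatorname{int}I$.

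### 3.2. The supremum norm

Take $f_0^{(r)}(t)=1-(t-t_0)^2$. Choose $y\in C_c^\infty(-1,1)$ with $|y^{(r)}|\le1/8$ and $y^{(r)}=c_1>0$ on $[-1/2,1/2]$, and put
$$f_h(t)=f_0(t)-h^{r+2}y((t-t_0)/h).$$
As $x^2+y^{(r)}(x)\ge c_1$ for all $x$, we have $J(f_h)\le1-c_1h^2$.

Let $\psi$ be a smooth probability density supported within $\theta h$ of $t_0$, with $\|\psi^{(r)}\|_1\le C(\theta h)^{-r}$. By (4) and integration by parts
$$1-c_1h^2\ge\int\psi G^{(r)}\ge1-\theta^2h^2-Ce(\theta h)^{-r}.$$
Taking $\theta^2=c_1/2$ gives $e\ge ch^{r+2}$, which is (5).

### 3.3. Total variation and other integral norms

Let $\Psi(z)=|z|^q/q$ and let $\Psi^*$ be its convex conjugate. For $q>1$ this is $|z|^{q'}/q'$, where $1/q+1/q'=1$. For $q=1$ it is zero on $[-1,1]$ and infinite elsewhere. For a smooth compactly supported $\psi$, Young's inequality gives
$$\int\Psi(G^{(r)})\ge\int\{\psi F^{(r)}-\Psi^*(\psi)\}+(-1)^r\int\psi^{(r)}(G-F)\tag{6}$$
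for any $F,G\in W^{r,\infty}$.

Take $f_0^{(r)}(t)=(t-t_0)\zeta(t)$. Here $\zeta\ge0$ has compact support in $\operatorname{int}I$, equals one near $t_0$, and has all its positive powers smooth.

Since $q$ is not an even integer, $|x|^{q-1}\operatorname{sgn}x$ is not a polynomial on $(-1,1)$. Hence the functional $y\mapsto\int_{-1}^1\Psi(x+y^{(r)}(x))\,dx$ on $C_c^\infty(-1,1)$ has a non-zero derivative at zero, and some $y$ lowers it by an amount $c_1>0$. With $f_h(t)=f_0(t)+h^{r+1}y((t-t_0)/h)$ we obtain from (4)
$$\int_{I'}\Psi(G^{(r)})\le\int\Psi(f_0^{(r)})-c_1h^{q+1}.\tag{7}$$

Let $\psi_0=\Psi'(f_0^{(r)})$. For $q=1$ use instead $\operatorname{sgn}(t-t_0)$ times a smooth cut-off in $\operatorname{int}I$ which equals one on the support of $\zeta$. Obtain $\psi$ by cutting $\psi_0$ off smoothly at distances between $\theta h/2$ and $\theta h$ from $t_0$, so that $\psi$ vanishes near $t_0$. Then
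$$\int\{\psi f_0^{(r)}-\Psi^*(\psi)\}\ge\int\Psi(f_0^{(r)})-C(\theta h)^{q+1},\qquad\|\psi^{(r)}\|_1\le C\big(1+(\theta h)^{q-r}\big).$$
No logarithm arises when $q=r$, since $\psi_0^{(r)}$ then vanishes in a punctured neighbourhood of $t_0$.

For a small fixed $\theta$, (6) with $F=f_0$ and (7) give $e(1+h^{q-r})\ge ch^{q+1}$. Thus $e\ge ch^{\max(q,r)+1}$, which is (5). $\square$

## 4. Attaining the bounds

### 4.1. An approximation result

A function which is close to $f$ in the multiresolution norm may be far from it uniformly. Up to the order $s$ of the table it can be repaired without any increase of $J$.

**Proposition.** *Let $0<\beta<\infty$ with $\beta\le s$. There are $C$ and $\epsilon_0>0$ such that the following holds for large $n$ and $n^{-1/2}\le\epsilon\le\epsilon_0$. If $f\in\mathcal H(\beta,L)$ and $\|g-f\|_{MR}\le\epsilon\sqrt n$, then there is a $\tilde g$ with*
$$J(\tilde g)\le J(g),\qquad\|\tilde g-f\|_I\le C\epsilon^{2\beta/(2\beta+1)}.\tag{8}$$

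The proof is in the Appendix. If $\beta>s$ we apply the result with $s$ in place of $\beta$.

### 4.2. Procedures based on $\mathcal A_n$

Given a pilot estimator $\bar f$, let $\hat f$ minimize $\|g-\bar f\|_I$ subject to $J(g)\le J_n^*$. For $q=1$ and $q=\infty$ this requires just one further linear programme.

**Theorem 2.** *On the event $f\in\mathcal A_n$ we have $J(\hat f)\le J(f)$. If also $f\in\mathcal H(\beta,L)$ and $n$ is large, then on the same event*
$$\|\hat f-f\|_I\le2\|\bar f-f\|_I+C(\log n/n)^{\min\{\beta/(2\beta+1),\,\gamma\}}.$$

*Proof.* The first statement holds because $J_n^*\le J(f)$. For the second, apply the Proposition to a minimizer of $J$ in $\mathcal A_n$, with $\epsilon=2\sigma\sqrt{3\log n/n}$. The resulting $\tilde g$ is feasible, so $\|\hat f-\bar f\|_I\le\|\tilde g-\bar f\|_I$. The triangle inequality completes the proof. $\square$

Only the pilot involves $\beta$ and $L$, so an adaptive pilot (Lepski, 1991) gives an adaptive procedure. By Theorem 1(b) and Section 2.3 the rate, including its logarithm, cannot be improved subject to $J(\hat f)\le J_n^*$.

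### 4.3. The exact rate

**Theorem 3.** *Given $\beta,L$ and $\alpha,\delta\in(0,1)$, there is for large $n$ a randomized estimator which is honest at level $\alpha$ and satisfies*
$$\inf_{f\in\mathcal H(\beta,L)}\mathbb P_f\big(\|\hat f-f\|_I\le C(e_n+n^{-\gamma})\big)\ge1-\delta .$$

*Proof.* We combine the Proposition with two standard devices: the duplication of a Gaussian sample (Nemirovski, 2000) and the linear test between convex sets (see Goldenshluger, Juditsky and Nemirovski, 2015).

Let $Z'$ be an independent copy of $Z$. The samples $Y^\pm=Y\pm\sigma Z'$ are independent and have noise variance $2\sigma^2$. Calculate the estimator $\bar f$ of Section 2.3 from $Y^+$, and let $\bar e=Ce_n$ be its error bound.

Choose $z>0$ with $\Phi(z)\ge\max(\alpha,1-\delta/2)$, where $\Phi$ is the standard normal distribution function. Put $\epsilon=\max(1,3\sigma z)/\sqrt n$, and let $\rho$ be the bound in (8) for the order $\min(\beta,s)$. Then $\rho\le C(e_n+n^{-\gamma})$.

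Let $g^*$ minimize $J$ subject to $\|g-\bar f\|_I\le\bar e+\rho$, and consider the convex sets
$$\mathcal U=\{u\in\mathcal H(\beta,L):\|u-\bar f\|_I\le\bar e\},\qquad\mathcal V=\{g:J(g)<J(g^*)\}.$$
Their distance in $|\cdot|_2$ is at least $\epsilon\sqrt n$, since otherwise the Proposition would contradict the minimality of $g^*$. As subsets of $\mathbb R^n$ they are therefore separated by a slab of width $3\sigma z$.

Return $g^*$ if $Y^-$ lies on the same side of the central hyperplane as $\mathcal U$, and return zero otherwise. If $\mathcal V$ is empty return $g^*$; if only $\mathcal U$ is empty return zero.

Now condition on $Y^+$. Inequality (2) can fail only if $f\in\mathcal V$ and $g^*$ is returned, which has probability at most $1-\Phi(z)$. If $f\in\mathcal U$, then $g^*$ is returned with probability at least $\Phi(z)$, and its error is at most $2\bar e+\rho$. Finally $\mathbb P_f(f\in\mathcal U)\to1$ uniformly over $\mathcal H(\beta,L)$. $\square$

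This establishes (3). We do not claim that the estimators of this section lie in $\mathcal A_n$, or that an arbitrary minimizer of $J$ in $\mathcal A_n$ attains these rates.

## Appendix: Proof of the Proposition

Duality turns (8) into an inequality for test functions, which we prove cell by cell. Some cells near the zeros of $f^{(r)}$ leave a remainder. This is recovered at a larger scale in A.5.

### A.1. Rescaling and duality

Put $h=\epsilon^{2/(2\beta+1)}$ and $G=Sg$. If $\beta>r$ let $F=f$. Otherwise let $F$ be the convolution of $f$ with a smooth compactly supported kernel of bandwidth $h$ which reproduces polynomials of degree less than $r$. In that case $|F-f|\le Ch^\beta$ and $|F^{(r)}|\le Ch^{\beta-r}$ on $I'$.

The function $S(g-f)$ is an average of translates of the step function with values $(g-f)(t_i)$. Its integral over an interval $U\subset I'$ is therefore at most $3\epsilon|U|^{1/2}$ in modulus. Also $|Sf-F|\le Ch^\beta$.

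Now replace every function $u(t)$ by $h^{-\beta}u(hx)$, keeping the names of the functions and of $I$ and $I'$. With $D=G-F$ and $\phi=F^{(r)}$ we have
$$\Big|\int_UD\Big|\le C|U|^{1/2}\quad\text{for }|U|\le4,\qquad|\phi-p_j|\le C\quad\text{on }[j-2,j+2].\tag{9}$$
Here $j$ runs through the integers with $[j-2,j+2]\subset I'$. If $\beta\le r$ then $p_j=0$. Otherwise $p_j$ is the Taylor polynomial of $\phi$ at $j$ of degree $d=\lceil\beta-r\rceil-1$. Because $\beta\le s$, it is constant in the first row of the table and affine in the last.

For $q<\infty$ define $\Psi$ as in Section 3.3. For $q=\infty$ put $K=\|G^{(r)}\|_{L_\infty(I')}$, and let $\Psi$ be zero on $[-K,K]$ and infinite elsewhere, so that $\Psi^*(z)=K|z|$. We shall prove that
$$\int\{\psi\phi-\Psi^*(\psi)\}\le\int_{I'}\Psi(G^{(r)})+C\|\psi^{(r)}\|_1\tag{10}$$
for every smooth $\psi$ supported within distance one of $I$.

To see that this suffices, put $A=\|G^{(r)}\|_{L_q(I')}$. Applying (10) to positive multiples of $\psi$ and optimizing gives
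$$\int\psi\phi\le A\|\psi\|_{q'}+C\|\psi^{(r)}\|_1.\tag{11}$$
By mollification (11) extends to $\psi$ supported in $I$ whose $r$th derivative is a finite measure.

Suppose the uniform distance on $I$ from $F$ to the convex set $\mathcal B=\{u:\|u^{(r)}\|_{L_q(I)}\le A\}$ exceeded this $C$. By the Hahn–Banach theorem, a signed measure on $I$ of total variation one would separate $F$ from $\mathcal B$ by more than $C$. Such a measure annihilates the polynomials of degree less than $r$, so it equals $(-1)^r\psi^{(r)}$ with $\psi$ supported in $I$. Its supremum over $\mathcal B$ is $A\|\psi\|_{q'}$, contradicting (11).

Hence some member of $\mathcal B$ is within $C+1$ of $F$ on $I$. Continue it outside $I$ with vanishing $r$th derivative and undo the scaling. Then (4) gives (8).

### A.2. Localization of (10)

For $q=1$ we may assume $|\psi|\le1$. Let $\chi$ be smooth, positive on $(-1,1)$ and zero elsewhere, with translates $\chi_j=\chi(\cdot-j)$ summing to one.

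For the *cell* $Q_j=[j-1,j+1]$ put $m_j=\int_{Q_j}|\psi^{(r)}|$, and let $P_j$ be the Taylor polynomial of $\psi$ at $j$ of degree $r-1$. On $Q_j$ both $\psi-P_j$ and its derivative of order $r-1$ are bounded by $m_j$.

Write $\|u\|$ for the supremum norm on $Q_j$ and put
$$\|u\|_*=\|u\|+\sup_{\tilde D}\Big|\int(\chi_ju)^{(r)}\tilde D\Big|,$$
where $\tilde D$ ranges over the functions with $|\int_U\tilde D|\le|U|^{1/2}$ for all intervals $U\subset Q_j$. Integration by parts gives
$$\Big|\int_Uy\tilde D\Big|\le|U|^{1/2}\Big(\sup_U|y|+|U|\sup_U|y'|\Big).\tag{12}$$
In particular $\|u\|_*\le C\|u\|_{C^{r+1}}$. Define
$$b_j(z)=\Psi^*(z)-zp_j,\qquad E_j(u)=\int\chi_j\{b_j(u)-b_j(\psi)\}+C_0\|u-P_j\|_*,$$
where $b_j$ depends on the position through $p_j$.

Given smooth functions $u_j$ on the cells, apply (6) to $\psi_1=\sum\chi_ju_j$ and estimate as follows.

- By convexity $\Psi^*(\psi_1)\le\sum\chi_j\Psi^*(u_j)$.
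- By (9), replacing $\phi$ by $p_j$ in $\int\chi_j(\psi-u_j)\phi$ costs at most $C(\|u_j-P_j\|+m_j)$.
- On $[j,j+1]$ we have $\sum_l\chi_lP_l=P_j+\chi_{j+1}(P_{j+1}-P_j)$. Its derivatives of orders $r$ and $r+1$ are at most $C(m_j+m_{j+1})$. Hence (9) and (12) give $|\int\psi_1^{(r)}D|\le C\sum(m_j+\|u_j-P_j\|_*)$.

For a suitable constant $C_0$ it follows that
$$\int\{\psi\phi-\Psi^*(\psi)\}\le\int_{I'}\Psi(G^{(r)})+\sum_jE_j(u_j)+C\sum_jm_j .$$
As $\sum m_j=2\|\psi^{(r)}\|_1$, it remains to choose the $u_j$ so that
$$\sum_jE_j(u_j)\le C\sum_jm_j.\tag{13}$$
If $\psi$ vanishes on $Q_j$ then $u_j=0$ gives $E_j=0$. In A.3 and A.4 we consider one cell, move it to $Q=[-1,1]$ and drop the index. The letter $C_1$ denotes a sufficiently large constant.

### A.3. Proof of (13) for $q=1$ and $q=\infty$

Let $q=1$, so that $p$ is constant. If $|p|\le C_1$ take $u=P/(1+m)$. Then $|u|\le1$ and $\|u-P\|\le m$, so $E(u)\le Cm$.

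If $|p|>C_1$ take $u=\operatorname{sgn}p$. Then $b(\psi)-b(u)\ge C_1|\psi-u|$. Equivalence of norms on polynomials gives
$$\int\chi|\psi-u|\ge c\|u-P\|_*-m,\tag{14}$$
and hence $E(u)\le C_1m$ once $cC_1\ge C_0$.

Let $q=\infty$, so that $p$ is affine. If $K-|p|\ge C_1$ throughout $Q$, take $u=0$. Then $b(\psi)\ge C_1|\psi|$, and (14) applies again.

Otherwise suppose, by symmetry, that $K-p<C_1$ somewhere in $Q$. Integrating $G^{(r)}-p$ against smooth symmetric densities centred at $\pm3/2$ and using (9) shows that $K-p\ge-C$ at these two points. As $p$ is affine, $K-p\le C$ on all of $Q$. Take $u=P+m\ge\psi$. The slope of $b$ is at most $K-p$, so $E(u)\le Cm$.

### A.4. A single cell for $1<q<\infty$

The convex function $b$ is minimized at $\psi_0=|p|^{q-1}\operatorname{sgn}p$. Put
$$\lambda=\|p\|,\qquad\Lambda=\lambda^{q-1},\qquad v=\|P-\psi_0\|,\qquad\Gamma=\int\chi\{b(\psi)-b(\psi_0)\}\ge0.$$
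Call $p$ *flat* if $\sum_{i\ge1}|p^{(i)}(0)|/i!\le|p(0)|/2$. In that case $|p|\ge\lambda/3$ on $Q$. Call $p$ *regular* if it is flat or $q$ is an even integer. A non-regular $p$ is non-constant, and so occurs only when $\beta>r+1$ and $q>r$.

**Preliminary estimates.** For regular $p$,
$$\|P-\psi_0\|_{C^{r+1}}\le Cv.\tag{15}$$
If $q$ is even or $p=0$, this holds because $P-\psi_0$ is a polynomial of bounded degree. For flat $p\ne0$ normalize $\lambda=1$. Then $\psi_0^{(r)}=|p|^{q-1-r}R$ with $R$ a polynomial of bounded degree. On some interval of length $c$ we have $|R|\ge\|R\|/2$, and an $r$th difference there gives $v\ge c\|R\|$. This bounds the derivatives of orders $r$ and $r+1$ by $Cv$. The lower ones follow by interpolation.

For non-regular $p$,
$$\int\chi|P-\psi_0|\ge c(\|P\|+\Lambda).\tag{16}$$
By homogeneity and compactness it is enough to exclude $P=\psi_0$ with $p$ non-constant. That identity would give $P'/P=(q-1)p'/p$, and so $\deg P=(q-1)\deg p>r-1$, which is impossible.

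In both cases $\int\chi|P-\psi_0|\ge cv$. Hence there is a $c_0\in(0,1)$ such that, if $m<c_0v$, then $|\psi-\psi_0|\asymp v$ on a set of $\chi$-measure at least $c$. The elementary inequality
$$b(z)-b(\psi_0)\ge c|z-\psi_0|^2(|z-\psi_0|+|\psi_0|)^{q'-2}$$
now gives
$$\Gamma\ge cv^2(v+\Lambda)^{q'-2}\qquad\text{if }m<c_0v.\tag{17}$$
Here we used $q'\le2$ for even $q$, $|\psi_0|\asymp\Lambda$ for flat $p$, and $v\ge c\Lambda$ for non-regular $p$.

For regular $p$, (15) gives
$$E(\psi_0)\le Cv-\Gamma.\tag{18}$$
Thus, with a suitable $C_2$, the choice $u=\psi_0$ achieves $E(u)\le Cm$ for regular $p$ unless
$$m<c_0v\quad\text{and}\quad v(v+\Lambda)^{q'-2}<C_2.\tag{19}$$

**Case 1: $\lambda\le C_1$.** First let $p=0$. Under (19) both $P$ and $\psi$ are bounded by a constant, so $E(P)\le Cm$. Hence some $u$ has $E(u)\le Cm$, and this argument works for any value of $C_0$.

For general $\lambda\le C_1$, replacing $p$ by zero changes $E(u)$ by at most $C_1(\|u-P\|+m)$. The result for $p=0$, with $C_0+C_1$ in place of $C_0$, therefore gives $E(u)\le Cm$.

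**Case 2: $\lambda>C_1$ and $p$ regular.** We may assume (19). For large $C_1$ it forces $v\le\Lambda$, and hence $v\le C\Lambda/\lambda$. We claim that some polynomial $\tilde P$ of degree less than $r$ satisfies
$$|\psi-\tilde P|\le Cm|\psi_0|/\Lambda\quad\text{on }Q.\tag{20}$$
For flat $p$ take $\tilde P=P$.

For even $q$, the polynomial $\psi_0/\Lambda$ has bounded degree and norm one, and lies within $C/C_1$ of a polynomial of degree less than $r$. By compactness it has at most $r-1$ complex zeros of modulus at most two when $C_1$ is large. Factorizing it gives
$$|\psi_0(x)|/\Lambda\ge c\prod_{i=1}^{r-1}|x-x_i|,\qquad x\in Q,$$
where the $x_i$ are the points of $Q$ nearest to those zeros, supplemented by arbitrary points of $Q$ if necessary. Let $\tilde P-P$ be the Hermite interpolant of $\psi-P$ at the $x_i$, taken to be zero if $r=1$. The interpolation error is at most $m\prod|x-x_i|$, which proves (20).

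If $m=0$ take $u=P$. Otherwise put
$$\kappa=m/v,\qquad u=\tilde P+\kappa(\psi_0-\tilde P).$$
By (15) and (20), $\|u-P\|_*\le Cm$ and $|u-\psi|\le Cm$.

At a point where $\kappa|\tilde P-\psi_0|\ge|\psi-\tilde P|$, the value of $u$ lies between those of $\psi_0$ and $\psi$. There $b(u)\le b(\psi)$. At any other point (20) gives
$$|u-\psi_0|\le|\psi-\tilde P|/\kappa\le Cv|\psi_0|/\Lambda\le C|\psi_0|/\lambda .$$
There $|b'(u)|=\big||u|^{q'-1}\operatorname{sgn}u-p\big|\le C|p|/\lambda\le C$, and convexity gives $b(u)-b(\psi)\le Cm$. Altogether $E(u)\le Cm$.

**Case 3: $\lambda>C_1$ and $p$ not regular.** We call such a cell *singular*. Let $\ell(x)$ be the distance from $x$ to the nearest complex zero of $p$, truncated at one. Then $|p|\le C\lambda\ell$ and $|p^{(i)}|\le C|p|\ell^{-i}$, so that $|\psi_0^{(i)}|\le C\Lambda\ell^{q-1-i}$.

Put $\theta=\lambda^{-2/(2r+3)}$ and $u=\omega\psi_0$. Here the smooth cut-off $0\le\omega\le1$ vanishes where $\ell\le\theta$, equals one where $\ell\ge2\theta$, and satisfies $|\omega^{(i)}|\le C\theta^{-i}$. A product of radial cut-offs around the zeros will do. Since $b(u)-b(\psi_0)\le b(0)-b(\psi_0)=\Psi(p)$,
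$$\int\chi\{b(u)-b(\psi_0)\}\le C\lambda^q\theta^{q+1}.$$
Each set $\{2^{-k-1}<\ell\le2^{-k}\}$ consists of boundedly many intervals of length at most $C2^{-k}$. Applying (12) on these gives
$$\|u\|_*\le C\Lambda\sum_{k\ge0:\ 2^{-k}\ge\theta}2^{-k(q-r-1/2)}.$$

Both bounds are at most $C\Lambda\log\lambda$ if $q\ge r+1/2$. If $q<r+1/2$ they are at most $C\Lambda\lambda^{(2r+1-2q)/(2r+3)}$, and in this range $\beta\le s$ is equivalent to
$$\frac{2r+1-2q}{2r+3}\le\nu,\qquad\text{where }\ \nu=\frac{q-r}{\beta-r-1}>0.$$
In either range (16) therefore gives $E(u)\le C\lambda^{q-1+\nu}+Cv-\Gamma$. If $m<c_0v$, then (16) and (17) give $\Gamma\ge cv^{q'}\ge c\lambda v$, which exceeds $Cv$ for large $C_1$. Consequently
$$E(u)\le Cm+C\lambda^{q-1+\nu},\tag{21}$$
with constants which do not depend on $C_1$.

### A.5. Proof of (13) for $1<q<\infty$

It remains to absorb the last term of (21) for the singular cells $Q_j$ which meet the support of $\psi$. If there are any, then $q>r$, $F=f$ and $1\le d<a$, where $a=\beta-r$. The constants below do not depend on $C_1$, which is chosen last.

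For such a cell we use a local scale of the kind introduced by Fefferman and Phong (1978):
$$w=w_j=\max_{1\le i\le d}|\phi^{(i)}(j)|^{1/(a-i)},\qquad W_j=[j-\eta w,\ j+\eta w],$$
where $\eta$ is a small constant. Since $p_j$ is not flat, $w$ is large when $C_1$ is large, and $\lambda_j\le Cw^{a-1}$. Hence
$$\lambda_j^{q-1+\nu}\le Cw^{a(q-1)+1-r}.\tag{22}$$
The bounds on the derivatives of $f$ give $w\le C/h$. For small $\eta$ the concentric interval $3W_j$ therefore lies in $I'$, away from its ends.

**The intervals $W_j$ have bounded overlap.** Let $k$ attain the maximum defining $w$. For small $\eta$, Taylor's formula shows that on $3W_j$
$$|\phi^{(k)}|\asymp w^{a-k},\qquad|\phi^{(i)}|\le Cw^{a-i}\quad(0\le i\le d).$$
By Rolle's theorem $\phi,\dots,\phi^{(k-1)}$ have at most $k^2$ zeros there in total. Let $x$ be at distance more than $T\ge1$ from these zeros and from the ends of $3W_j$.

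If a function $y$ has no zero on $[x-T,x+T]$ and $|y'|\asymp M$ there, then $|y|\asymp|y(x)|\ge cTM$ on the middle half of that interval. Applying this successively to $\phi^{(k-1)},\dots,\phi$ gives $|\phi^{(i)}(x)|\le C|\phi(x)|/T$ for $1\le i\le d$. For a large constant $T$ the Taylor polynomial at $x$ is thus flat.

So $3W_j$ contains only boundedly many centres of non-flat cells. Among the intervals $W_j$ containing a given point take the longest. The centres of all the others lie in its triple, and so their number is bounded.

**Each $W_j$ absorbs the remainder of its cell.** Let $c_3$ be a small constant. Suppose first that
$$\int_{W_j}|\psi^{(r)}|\ge c_3w^{a(q-1)+1-r}.\tag{23}$$
By (22) and bounded overlap, the remainders of all such cells sum to at most $C\|\psi^{(r)}\|_1$.

Now suppose that (23) fails. Then on $W_j$ the function $\psi$ is within $c_3w^{a(q-1)}$ of a polynomial $R$ of degree less than $r$. Put $p^*=p_j-p_j(j)$ and $M=\sup_{W_j}|p^*|$. We have
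$$M\ge c\eta^dw^a,\qquad\sup_{W_j}|\phi-p^*|\le C(\eta w)^a+Cw^{a-1},$$
with constants independent of $\eta$. The second quantity is an arbitrarily small multiple of $M$ if first $\eta$ is taken small and then $C_1$ large.

Rescale $W_j$ to $[-1,1]$ and apply (16) to the non-flat polynomial $p^*/M$. After division by $\|P\|+\Lambda$, the differences $P-\psi_0$ in (16) form an equicontinuous family. It follows that $|R-\Psi'(p^*)|\ge cM^{q-1}$ on a subinterval occupying a fixed proportion of $W_j$. With $\eta$ now fixed and $c_3$ small we obtain
$$|\psi-\Psi'(\phi)|\ge cw^{a(q-1)}$$
on a subinterval of length $cw$.

For large $w$ this subinterval contains a flat cell $Q_l$. Evaluating at its centre gives $v_l\ge cw^{a(q-1)}\ge c\Lambda_l$. The failure of (23) gives $m_l<c_0v_l$ if $c_3$ is small. In this cell we replace the earlier choice of $u_l$ by $\Psi'(p_l)$. By (17) and (18), for large $w$,
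$$E_l(u_l)\le Cv_l-cv_l^{q'}\le-cw^{aq}.$$

By bounded overlap, each $Q_l$ is selected by only boundedly many singular cells. Since $aq>a(q-1)+1-r$, this negative term outweighs their remainders (22) once $C_1$ is large.

This proves (13), hence (10), and with it the Proposition. $\square$
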